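# Fast Gibbs Sampling for Robust Regression with Nearly $n-p$ Outliers of Spread-Out Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems on posterior robustness do not say whether a sampler finds the robust posterior in reasonable time. We study the two-block Gibbs sampler, started from least squares, for linear regression with a flat prior on $p$ coefficients. The error distribution mixes a normal component with a heavy-tailed component of larger variance and small weight $s$. The $n$ responses have normal noise, $m$ of them are shifted, and the design satisfies conditions met by Gaussian designs. The shifts must be spread out: no interval $(r,2r]$ contains more than $n/\log^3(1/s)$ of their magnitudes. For an error density with tail $|z|^{-1-\nu}$ up to logarithmic factors, we prove a sharp threshold at $m=(n-p)/(1+\nu)$, up to an arbitrarily small fixed fraction of $n$. Below it, the sampler reaches the noise level with high probability in $O(\log\omega)$ iterations, where $\omega$ is the largest shift and $\log\omega=o(e^{\sqrt n})$. Within this family, only log-regularly varying tails ($\nu=0$) attain the limit $n-p$, which no method can exceed. Below the threshold we also prove convergence in total variation in two regimes. It takes $O(\log n\omega)$ iterations when $s$ is fixed and $p/n$ is small. It takes $O(\log\omega+\log^4n)$ iterations, with no further restriction on $p$, when $s$ is a suitable negative power of $n$ and every shift exceeds $n$ noise standard deviations.

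## 1 Introduction

A posterior is called robust if it converges to the posterior based on the regular observations as the outliers move to infinity (O'Hagan, 1979). When the scale is unknown, this is achieved by log-regularly varying errors (Desgagné, 2015; Gagnon et al., 2020). Hamura et al. (2022) built such errors as a two-component scale mixture of normals, in the manner of Box and Tiao (1968), and called them extremely heavily-tailed (EH). They proved robustness against $m\le(n-p)/2$ outliers among $n$ observations with $p$ predictors. Other sufficient conditions were given by Hamura et al. (2024) and Gagnon (2025). In these theorems $n$, $p$ and $m$ are fixed, and the object of study is the exact posterior.

The analyst, however, sees the output of a Markov chain. Hamura et al. (2022, Section 3.2) argue, with support from simulations, that their mixture escapes the search problem of Bayesian variable selection. This is far from obvious, because a successful sampler has to find the outliers among $2^n$ subsets. Gibbs samplers can fail when outliers mask one another (Justel and Peña, 1996), and heavy tails create local modes (Agrawal et al., 2026). The existing theory for these samplers gives geometric or uniform ergodicity for a fixed dataset (Roy and Hobert, 2010; Hobert et al., 2018; Hamura, 2024; de la Cruz and Humeniy, 2026). The quantitative bounds of Ascolani et al. (2024) need a log-concave target, and Bhatia et al. (2019) treat outliers by modifying a Langevin algorithm. We know of no earlier polynomial bound on the run length of a heavy-tailed Gibbs sampler when the dimension, the number of outliers and their size all grow.

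We give such bounds for the two-block sampler started from least squares. We assume a flat prior on the coefficients, a heavy-tailed component with small weight and variance bounded below, normal noise and a regular design. We also require that only a small proportion of the observations be outliers of any one order of magnitude. If the error density decays like $|z|^{-1-\nu}$ up to logarithms, the sampler succeeds when $(1+\nu)m$ is below $n-p$ by a fixed fraction of $n$, and it fails above this threshold. The number of iterations is logarithmic in the largest outlier and does not depend on the dimension. For $\nu=0$ the outliers may be a large majority, and the threshold is the best possible for any method.

Below the threshold we also prove convergence in total variation after a polylogarithmic number of further iterations. This needs either a small ratio $p/n$, or a polynomially small weight together with large outliers. In the second case, with $\nu=0$ and sufficiently remote outliers, the output is close to the normal-theory posterior of an analyst who knows which observations are outlying.

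Several ideas come from elsewhere. The factor $1+\nu$ is familiar from the breakdown of $t$ regression (He et al., 2000; Gagnon and Hayashi, 2023; Gagnon, 2025). Unequal magnitudes are known to help sequential decoders (Fletcher et al., 2012; Joseph and Barron, 2014). The sampler is a randomized relative of reweighted and thresholded least squares (Daubechies et al., 2010; Bhatia et al., 2015), and our Lyapunov function is modeled on the monotonicity of the EM algorithm (Dempster et al., 1977). The bound of a gradient by a conditional entropy in Lemma S8 follows the two-scale method of Grunewald et al. (2009).

Section 2 describes the model, the sampler and the assumptions. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2 A heavy-tailed regression model and its Gibbs sampler

### 2.1 Error distributions

The working model is $y_i=x_i^t\beta+\sigma\varepsilon_i$, $i=1,\dots,n$, where $\varepsilon_i\mid u_i\sim N(0,u_i)$. The $u_i$ are independent with distribution
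$$G(du)\propto(1-s)\,\delta_1(du)+s\,H(u)\,1(u>1)\,du. \tag{1}$$
Here $\delta_1$ is the point mass at one and, for $\nu\ge0$ and $\gamma>0$,
$$H(u)\propto(1+u)^{-1-\nu/2}\{1+\log(1+u)\}^{-1-\gamma}$$
is a probability density on $(0,\infty)$. The error density $f$ has tails of order $|z|^{-1-\nu}(\log|z|)^{-1-\gamma}$.

Without the indicator, (1) is the family in Section 2.4 of Hamura et al. (2022), with their $\delta$ equal to $\nu/2$, and $\nu=0$ gives the EH distribution. The indicator prevents the outlier component from being more precise than the regular one. Corollary 2 removes it for small $s$. We treat $s$ as given and write
$$\ell=\log(1/s).$$
The prior is flat for $\beta$, and $\sigma^{-2}\sim{\rm Ga}(a_\sigma,b_\sigma)$ with $a_\sigma,b_\sigma>0$. The posterior of $(\beta,\sigma)$ is denoted by $\Pi$.

### 2.2 Gibbs sampler

Put $\lambda_i=1/u_i\in(0,1]$ and $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_n)$, and let $X$ be the design matrix. One iteration has two steps.

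- **Step 1.** Compute $z_i=(y_i-x_i^t\beta)/\sigma$. Draw the $u_i$ independently from the distributions proportional to $u^{-1/2}e^{-z_i^2/(2u)}G(du)$.
- **Step 2.** Let $\hat\beta$ minimize $\sum_i\lambda_i(y_i-x_i^t\beta)^2$, and let $Q$ be the minimum. Draw $\sigma^2=(Q+2b_\sigma)/\chi^2_{n-p+2a_\sigma}$, and then $\beta\sim N(\hat\beta,\sigma^2(X^t\Lambda X)^{-1})$.

The initial value $(\beta^{(0)},\sigma^{(0)})$ is produced by Step 2 with $\Lambda=I$, so it is a draw around the ordinary least squares fit to all the data. No robust pilot estimate is used. Let $P_t$ be the distribution of $(\beta^{(t)},\sigma^{(t)})$ given the data.

This is the standard data augmentation sampler. Hamura et al. (2022) split the two steps into smaller updates using auxiliary variables, whereas we draw each block exactly. An iteration consists of $n$ univariate draws and one weighted least squares computation.

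### 2.3 Outliers and designs

The data are
$$y=X\beta_0+\sigma_0\xi+b,\qquad \xi\sim N(0,I_n).$$
The vector $b$ is fixed and may be chosen with knowledge of $X$. Let $\mathcal L=\{i:b_i\ne0\}$ be the set of outliers, $\mathcal K$ its complement, $m=|\mathcal L|$, and $\omega=2+\max_i|b_i|/\sigma_0$. Since $\beta_0$ is arbitrary, the outliers need not be visible in the sizes of the responses.

Let $V$ be the column space of $X$, and let $v_I$ be the restriction of a vector $v$ to an index set $I$. For constants $\eta,\alpha\in(0,1)$, our assumptions are as follows.

- **(A.1)** $(1+\nu)m+p\le(1-\eta)n$.
- **(A.2)** For every $r>0$, at most $n/\ell^3$ indices satisfy $r<|b_i|\le2r$.
- **(A.3)** $X$ has rank $p$, and $\|v_I\|^2\ge\alpha\|v\|^2$ whenever $v\in V$ and $|I|\ge p+\eta n/2$.

Assumption (A.2) is automatic if $m\le n/\ell^3$. For fixed $s$ it therefore allows a fixed small fraction of arbitrary shifts. It allows many more if their magnitudes vary, for example if they form a geometric progression with ratio $2^{2\ell^3/n}$.

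It also describes gross errors that come from a log-regularly varying law. Suppose the magnitudes are independent, with ${\rm Pr}(|b_i|>r\sigma_0)=(\log r_0/\log r)^\gamma$ for $r\ge r_0$. Each interval $(r,2r]$ then has probability at most $\gamma/\log r_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (A.2) holds with probability at least $1-2e^{-n/(8\ell^6)}$ once $\log r_0\ge2\gamma\ell^3$.

Assumption (A.3) says that any set of somewhat more than $p$ rows determines $\beta$ stably. It is the erasure robustness of Fickus and Mixon (2012), established for Gaussian matrices by Wang (2018). One of our results also uses the bound
$$\|v_I\|^2\le\frac{p+|I|\log(en/|I|)}{\alpha n}\,\|v\|^2\qquad(v\in V,\ I\ne\emptyset). \tag{2}$$

**Proposition 1.** *Let $p\le(1-\eta)n$. Suppose the rows of $X$ are independent draws from a nondegenerate centered normal distribution, possibly augmented by an intercept. There are $\alpha$ and $C$, depending only on $\eta$, such that (A.3) and (2) hold with probability at least $1-C/n$.*

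## 3 Robustness of posterior computation

Throughout, $s_0$, $A$ and $C$ are suitable positive constants that depend only on $\eta,\alpha,\nu,\gamma,a_\sigma$ and $b_\sigma/\sigma_0^2$. All results assume
$$\exp(-n^{1/10})\le s\le s_0. \tag{3}$$
The phrase "for typical noise" means for all $\xi$ outside a set of probability at most $C/n$. The remaining probabilities refer to the sampler.

### 3.1 Rejection of outliers

**Theorem 1.** *Assume (3) and (A.1)–(A.3). For typical noise and every $t\ge C\log\omega$, with probability at least $1-te^{-\sqrt n}$,*
$$\sigma_0/C\le\sigma^{(t)}\le C\sigma_0\qquad\text{and}\qquad n^{-1/2}\|X(\beta^{(t)}-\beta_0)\|\le C\sigma_0.$$

When $p$ is proportional to $n$, this is the order of the error of least squares on the clean observations alone.

The mechanism can be described informally. An outlier far beyond the current scale receives a weight $\lambda_i$ for which $\lambda_iz_i^2$ is nearly $\chi^2_{1+\nu}$. Observations far below the current scale contribute almost nothing to $Q$. By (A.2), few lie in between. One iteration therefore multiplies $\sigma^2$ by about $(1+\nu)m/(n-p)$ at most, and the sampler anneals itself. The main work in the proof is to control masking, which can make $\sigma$ increase in individual iterations.

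### 3.2 Convergence to the posterior distribution

**Theorem 2.** *Assume (3), (A.1)–(A.3), and one of the following.*

- **(B.1)** *$p\le n/\ell^3$, and (2) holds.*
- **(B.2)** *$s\le n^{-A}$, and $|b_i|\ge n\sigma_0$ for all $i\in\mathcal L$.*

*For typical noise, $\Pi$ is proper, and for every $t\ge C(\log\omega+\ell^3\log n)$,*
$$\|P_t-\Pi\|_{\rm TV}\le C\left(n^{-1}+e^{-\sqrt n}\log\omega\right).$$

Under (B.1) with fixed $s$, the run length is $O(\log n\omega)$. Both $p$ and $m$ may be proportional to $n$, and the outliers may have any size, including sizes at which their status is ambiguous.

Under (B.2) with $s=n^{-A}$, the run length is $O(\log\omega+\log^4n)$ over the whole range (A.1). Polynomially small weights play a similar role in variable selection (Yang et al., 2016). For $\nu=0$ and the geometric magnitudes of Section 2.3, starting at $n\sigma_0$, the sampler handles $n-p-\eta n$ outliers in $O(\log^4n)$ iterations.

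Let $\Pi^*$ be the posterior computed from the observations in $\mathcal K$ alone, with normal errors and the same prior.

**Corollary 1.** *Assume (3), (A.1)–(A.3), (B.2) and $\nu=0$. For typical noise and $t$ as in Theorem 2,*
$$\|P_t-\Pi^*\|_{\rm TV}\le\frac{C}{\sqrt n}\Big\{1+\sum_{i\in\mathcal L}\frac1{\log(|b_i|/\sigma_0)}\Big\}+Ce^{-\sqrt n}\log\omega.$$

This is posterior robustness for outliers of finite size and a run of finite length. When the bound is small, the heavy-tailed component costs essentially no efficiency.

**Corollary 2.** *Delete the indicator in (1), in both the model and the sampler, so that $\nu=0$ gives exactly the EH distribution. Then Theorem 2 and Corollary 1 hold with $Cns(\log\omega+\ell^3\log n)$ added to their bounds.*

### 3.3 Tail heaviness and the threshold

**Theorem 3.** *Assume (3), (A.3), $m+p\le(1-\eta)n$ and $(1+\nu)m+p\ge(1+\eta)n$. For typical noise and every $t\ge1$, with probability at least $1-te^{-\sqrt n}$,*
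$$\sigma^{(t)}\ge\ell^{-4}\min_{i\in\mathcal L}|b_i|.$$

The conditional covariance of $\beta$ in Step 2 is at least $\sigma^2(X^tX)^{-1}$, so the draws of $\beta$ also become arbitrarily dispersed as the outliers grow.

If $m>n-p$, some nonzero $X\theta$ vanishes on $\mathcal K$. The pairs $(\beta_0,b)$ and $(\beta_0+\theta,b-X\theta)$ then give the same data. When the outliers are large, $\theta$ can be large while their magnitudes hardly change in relative terms. No method can then have an error bounded independently of the outliers. Thus the sampler has threshold $(n-p)/(1+\nu)$, and this is optimal exactly when $\nu=0$.

Some condition like (A.2) is needed to go beyond $(n-p)/2$. If $2m>n-p$, some nonzero $v\in V$ has at most $2m$ nonzero entries. It is then the difference of two vectors with at most $m$ nonzero entries each, and $\beta_0$ is again not identified.

## 4 Discussions

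Log-regular variation was introduced so that an infinitely distant outlier leaves no trace on the scale parameter. Under our assumptions, the same property lets the Gibbs sampler lower its scale past the largest possible number of spread-out outliers.

The results have limits. For fixed $s$ and $p>n/\ell^3$, we prove that the sampler reaches the noise level, but not that it converges in total variation. The constants, including $s_0$, are not optimized and are not meant as practical advice. The bounds concern the least squares start, and we claim nothing about the worst starting point. We have not treated priors on $s$ and $\gamma$, shrinkage priors on $\beta$, or the auxiliary-variable form of the sampler.

---

# Supplementary Materials

We rescale $y$ so that $\sigma_0=1$, and transform $\beta$ linearly so that $X^tX=I$. The model and the sampler are equivariant under these changes. Put $e=\xi+b$ and $T=\sqrt{2\ell}$.

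The constants $c,C>0$ may change from line to line and depend only on the quantities listed in Section 3. In particular, they do not depend on $s$. A term $o(1)$ tends to zero as $\ell\to\infty$, uniformly in everything except those quantities. By (3), $\ell$ is large and $n\ge\ell^{10}$.

"With high probability" (w.h.p.) means with conditional probability at least $1-Ce^{-2\sqrt n}$, given the past of the sampler. The standard concentration inequalities used below can be found in Vershynin (2018).

## S1 Lemmas

Let $\phi$ be the standard normal density, and define
$$f_1(z)=\int_1^\infty u^{-1/2}\phi(zu^{-1/2})H(u)\,du,\qquad h(z)=(1+|z|)^{-1-\nu}\{1+\log(1+|z|)\}^{-1-\gamma}.$$
Then $f$ equals $(1-s)\phi+sf_1$ up to a factor in $[1,2]$. The function $h$ is integrable and decreasing in $|z|$. Both $h(x+x')$ and $h(xx')$ are at least $h(x)h(x')$.

We write ${\rm Pr}_z$ and $E_z$ for the distribution of $\lambda$ in Step 1 at residual $z$, and put $w=\lambda z^2$.

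**Lemma S1.**

1. *$ch\le f_1\le Ch$, and ${\rm Pr}_z(\lambda<1)\le Cs^{3/4}$ for $|z|\le T/2$.*
2. *$E_z\exp\{w/(C\ell)\}\le2$ for all $z$.*
3. *$E_z[w+T^21(\lambda<1)]\le\min(z^2,T^2)+C\log\ell$ for all $z$.*
4. *For $|z|\ge\ell$, we have $E_zw=1+\nu+O(1/\log|z|)$, ${\rm Var}_z\,w=2(1+\nu)+o(1)$, and $E_z\min(w,\ell)=1+\nu+O(1/\log\ell)$.*
5. *${\rm Pr}_z\{\lambda\ge c/(1+z^2)\}\ge1/2$ for all $z$.*
6. *In Step 1, let $Y_i$ be functions of $\lambda_i$ with $|Y_i|\le w_i+2\ell$. Then $|\sum_i(Y_i-EY_i)|\le n/\ell$ w.h.p.*

*Proof.* For $|z|<2$, $f_1(z)$ is bounded above and below, and $w<4$. For $|z|\ge2$, the substitution $u=z^2/w$ gives
$$f_1(z)=(2\pi)^{-1/2}|z|H(z^2)\int_0^\infty w^{(\nu-1)/2}e^{-w/2}k_z(w)\,dw,$$
where
$$k_z(w)=1(w<z^2)\Big(\frac{1+z^2}{w+z^2}\Big)^{1+\nu/2}\Big\{\frac{1+\log(1+z^2)}{1+\log(1+z^2/w)}\Big\}^{1+\gamma}.$$
The integrand is proportional to the density of $w$ given $\lambda<1$. The two logarithms differ by at most $|\log w|$. Hence $k_z(w)\le C(1+\log_+w)^{1+\gamma}$, $k_z\ge c$ on $[1,2]$, and
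$$k_z(w)=1+O\{(1+|\log w|)/\log|z|\}\qquad(1/|z|\le w\le|z|).$$
It follows that $ch\le f_1\le Ch$ and $E_z[e^{w/4}\mid\lambda<1]\le C$. It also follows that the first two moments of $w$ given $\lambda<1$ are those of $\chi^2_{1+\nu}$, up to $O(1/\log|z|)$. Comparing the two components of $f$,
$${\rm Pr}_z(\lambda<1)\le Ce^{(z^2-T^2)/2},\qquad{\rm Pr}_z(\lambda=1)\le Ce^{(T^2-z^2)/2}/h(z). \tag{S1}$$
This proves part 1. It also gives $E_ze^{w/4}\le Ce^\ell$, and Jensen's inequality yields part 2.

For part 3, the left side minus $\min(z^2,T^2)$ equals
$${\rm Pr}_z(\lambda=1)(z^2-T^2)_++{\rm Pr}_z(\lambda<1)\{(T^2-z^2)_++E_z[w\mid\lambda<1]\}.$$
By (S1), the second term is at most $C$. With $x=(z^2-T^2)_+$, the first is at most $x\min\{1,C(\ell+x)^Ce^{-x/2}\}\le C\log\ell$.

Part 4 follows from the moment estimates above, since $z^4{\rm Pr}_z(\lambda=1)\le e^{-z^2/4}$ for $|z|\ge\ell$ and $(w-\ell)_+\le w^2/\ell$. For part 5, the range $u>K(1+z^2)$ contributes at most $CK^{-1/2}h(z)$ to $f_1(z)$, and we take $K$ large. Part 6 follows from part 2 and Bernstein's inequality, which bounds the failure probability by $2\exp(-cn/\ell^4)$. ∎

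Let $v^*\in V$ minimize $\|(\xi-v)_{\mathcal K}\|$, and put $r^*=(\xi-v^*)_{\mathcal K}$.

**Lemma S2.** *With probability at least $1-C/n$, we have $\|\xi\|^2\le2n$, $\sum_i\xi_i^8\le Cn$, $\max_i|r_i^*|\le3\sqrt{\log n}$, and*
$$\min_{v\in V}\|(\xi-v)_I\|^2\ge cn\quad\text{for all }I\text{ with }|I|\ge p+\eta n/2.$$

*Proof.* The first two bounds follow from Chebyshev's inequality. Each $r_i^*$ is centered normal with variance at most one, which gives the third. The last minimum is $\chi^2_j$ with $j\ge\eta n/2$, and ${\rm Pr}(\chi_j^2\le xj)\le(3x)^{j/2}$. Take $x$ small and sum over at most $2^n$ sets. ∎

Except when we integrate over $\xi$ in Lemma S6, we assume from now on that these bounds hold.

We record the outcome of Step 2 as the *state* $(v,\sigma,g)$, where
$$v=X(\hat\beta-\beta_0),\qquad g=X(\beta-\hat\beta)/\sigma,\qquad\text{so that}\quad z=(e-v)/\sigma-g.$$
Let $\mathcal W=\{i\in\mathcal K:\lambda_i<1\}$. Call $\lambda$ *admissible* if $|\mathcal W|\le\eta n/2$. For a constant $R$, call a state *regular* if
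$$\sigma\ge1/R,\qquad\|v\|\le R\sigma\sqrt n,\qquad\|g\|_4\le Rn^{1/4}.$$
In a regular state, $\|g_I\|^2\le R^2\sqrt{|I|n}$ for every $I$.

**Lemma S3.** *Assume (A.3) and $m+p\le(1-\eta)n$. There is a constant $R$ for which the following hold.*

*(a) If $\lambda$ is admissible, then w.h.p. Step 2 gives a regular state with $(n-p)\sigma^2=\{1+O(1/\ell)\}Q$.*

*(b) From a regular state, Step 1 gives an admissible $\lambda$ w.h.p.*

*Proof.* (a) The set $I=\mathcal K\setminus\mathcal W$ has at least $p+\eta n/2$ elements. Hence $Q\ge\|(\xi-v)_I\|^2\ge cn$, and
$$\sqrt\alpha\,\|v\|\le\|v_I\|\le\sqrt Q+\|\xi\|\le C\sqrt Q.$$
The chi-squared variable in Step 2 is within $n/\ell$ of $n-p$ w.h.p. This gives the claims on $\sigma$ and $v$.

Since $X^t\Lambda X\succeq\alpha I$, the vector $g$ is centered normal with covariance at most $I/\alpha$. Thus $E\|g\|_4\le(3n)^{1/4}\alpha^{-1/2}$. By Gaussian concentration, $\|g\|_4$ exceeds its mean by $2n^{1/4}\alpha^{-1/2}$ with probability at most $e^{-2\sqrt n}$.

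(b) We have $\|z_{\mathcal K}\|^2\le Cn$, so at most $Cn/\ell$ indices in $\mathcal K$ have $|z_i|>T/2$. Among the others, only $o(n)$ receive $\lambda_i<1$ w.h.p., by parts 1 and 6 of Lemma S1. ∎

## S2 Proof of Proposition 1

Both conditions depend only on $V$, so we may take the nonconstant entries of $X$ to be independent standard normal. In this proof $X$ is not normalized. With probability at least $1-e^{-n/2}$, its operator norm is at most $4\sqrt n$.

Let $|I|=j=\lceil p+\eta n/2\rceil$, and let $\theta$ be a unit vector with intercept coordinate $\theta_0$, taken to be zero if there is no intercept. Then $X_I\theta\sim N(\theta_0\mathbf 1,(1-\theta_0^2)I_j)$. On the ball of radius $\sqrt j/4$ about the origin, this distribution has density at most $C^j$. This is clear if $\theta_0^2\le1/2$. Otherwise the ball is at distance at least $\sqrt j/4$ from the mean, and the bound holds for every variance.

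For small $\epsilon$ we get ${\rm Pr}(\|X_I\theta\|\le5\epsilon\sqrt n)\le(C\epsilon)^j$. Sum over $I$ and over an $\epsilon$-net of the sphere with at most $(3/\epsilon)^p$ points. The total is at most $C^n\epsilon^{\eta n/2}\le e^{-n}$ for a small constant $\epsilon$. Outside these events, $\|X_I\theta\|\ge\epsilon\sqrt n\|\theta\|$ for all $\theta$ and all $I$ of size at least $j$. This gives (A.3).

For any nonempty $I$, put $K=|I|\log(en/|I|)$. Then $\|X_I\|\le\sqrt p+2\sqrt{|I|}+\sqrt{6K}$ except with probability $e^{-3K}$. There are at most $e^K$ sets of the same size, and $K\ge\log n$. The total failure probability is at most $1/n$, and (2) follows. ∎

## S3 Proof of Theorem 1

Define
$$S(r)=\{i:|b_i|\le r\},\qquad D(r)=n-p-(1+\nu)\{n-|S(r)|\}.$$
By (A.1), $\eta n\le D(r)\le n-p$. Our Lyapunov function is $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=\sum_{i\in S(\sigma)}\min(v_i^2/\sigma^2,T^2),\qquad\Phi_2=2\int_1^\sigma D(r)\,\frac{dr}r.$$
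In a regular state, $0\le\Phi_1\le R^2n$. Primes will denote values after one iteration.

**Lemma S4.** *Assume (A.1)–(A.3). There is a constant $\sigma_*$ such that, from any regular state, the following hold w.h.p.*

*(a) The new weights are admissible, the new state is regular, $\sum_iw_i\le Cn$, and $\sigma'\le C\sigma$.*

*(b) If $\sigma\ge\sigma_*$, then $\Phi'\le\Phi-cn$.*

*Proof.* Write $\bar e=e/\sigma$, $\bar v=v/\sigma$ and $\bar v'=v'/\sigma$, all scaled by the old $\sigma$. Put
$$\epsilon=1/\sigma+1/\log\ell,\qquad\kappa=(\sigma'/\sigma)^2,\qquad\|x\|_{\lambda,I}^2=\sum_{i\in I}\lambda_ix_i^2.$$
Partition the indices into $S=S(\sigma)$,
$$F=\{i:|b_i|>\ell^2\sigma,\ \max(|\xi_i|/\sigma,|\bar v_i|,|g_i|)\le\ell\},$$
and the remainder $M$. By (A.2) and regularity, $|M|\le Cn/\ell^2$. Summing (A.2) over dyadic intervals gives $\|b_S\|^2\le2\sigma^2n/\ell^3$, and so $\|\bar e_S\|\le C\epsilon\sqrt n$.

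On $F$ we have $|z_i|\ge\ell^2-3\ell$. Parts 2, 4 and 6 of Lemma S1 show that w.h.p.
$$\sum_Fw_i\ \text{ and }\ \sum_F\min(w_i,\ell)\ \text{ equal }\ (1+\nu)|F|+O(n/\log\ell),\qquad\sum_Mw_i\le Cn/\ell. \tag{S2}$$
Also $\sum_Sw_i\le\|z_S\|^2\le Cn$. Using the current $\beta$ as a candidate in Step 2 gives $Q'/\sigma^2\le\sum_iw_i\le Cn$. Together with Lemma S3, this proves (a). In particular, $\|\bar v'\|\le C\sqrt n$.

For (b) we may assume $\epsilon\le1$. Let $\kappa_0=\exp\{-(R^2+1)/\eta\}$. If $\kappa<\kappa_0$, then $\Phi'-\Phi\le R^2n+\eta n\log\kappa\le-n$. We therefore suppose that $\kappa_0\le\kappa\le C$. Put
$$U=\|\bar v\|_{\lambda,S}^2,\qquad U'=\|\bar v'\|_{\lambda,S}^2,\qquad k=|\{i\in S:\lambda_i<1\}|,\qquad D=D(\sigma).$$

*The weights nearly attain the trimmed loss.* We claim that w.h.p.
$$U+T^2k\le\Phi_1+C\epsilon n. \tag{S3}$$
Let $J=\{i\in S:\max(|z_i|,|\bar v_i|)>T/2\}$, so that $|J|\le Cn/\ell$. On $S\setminus J$ we have $\lambda_i\bar v_i^2\le\min(\bar v_i^2,T^2)$. Parts 1 and 6 of Lemma S1 give $\sum_{S\setminus J}T^21(\lambda_i<1)\le Cn/\ell$. On $J$, parts 3 and 6 give
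$$\sum_J\{\lambda_iz_i^2+T^21(\lambda_i<1)\}\le\sum_J\min(z_i^2,T^2)+Cn(\log\ell)/\ell.$$
Both sums are $O(n)$, and the square root of each summand is an even, 1-Lipschitz function of $z_i$. Moreover, $\|(z+\bar v)_J\|=\|(\bar e-g)_J\|\le C\epsilon\sqrt n$. Replacing $z$ by $\bar v$ therefore changes each sum by at most $C\epsilon n$. This proves (S3).

By (A.2), $|S(r)|=|S|+O(n/\ell^3)$ for $r$ between $\sigma$ and $\sigma'$. Hence
$$\Phi_1'\le U'/\kappa+T^2k+Cn/\ell^2,\qquad\Phi_2'-\Phi_2=D\log\kappa+O(n/\ell^3).$$
With (S3), this gives
$$\Phi'-\Phi\le U'/\kappa-U+D\log\kappa+C\epsilon n. \tag{S4}$$

*An upper bound on $Q'$.* Use $\bar v/(1+\alpha)$ as a candidate fit. Its weighted squared residuals sum to at most $U/(1+\alpha)^2+C\epsilon n$ on $S$. On $F$ its residuals are $z_i\{1+O(1/\ell)\}$. On $M$ they are $z_i+g_i+\alpha\bar v_i/(1+\alpha)$.

Admissibility and (A.3) give $\alpha\|\bar v\|^2\le U$. By (S2) and the bound on $\|g_M\|$, the contribution of $M$ is therefore at most $\alpha U/(1+\alpha)^2+C\epsilon n$. Adding the three parts,
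$$Q'/\sigma^2\le U/(1+\alpha)+(1+\nu)|F|+C\epsilon n. \tag{S5}$$

*A lower bound on $Q'$.* At most $Cn/\ell^2$ indices have $|\bar v_i'|>\ell$. For the other indices in $F$, $\bar e_i-\bar v_i'=z_i\{1+O(1/\ell)\}$. The truncated sum in (S2) then yields
$$\|\bar e-\bar v'\|_{\lambda,F}^2\ge(1+\nu)|F|-Cn/\log\ell. \tag{S6}$$
The contribution of $S$ is at least $U'-C\epsilon n$, so
$$Q'/\sigma^2\ge U'+(1+\nu)|F|-C\epsilon n. \tag{S7}$$

*Conclusion.* We have $Q'/\sigma^2=(n-p)\kappa+O(\epsilon n)$ and $(1+\nu)|F|=n-p-D+O(\epsilon n)$. Put $\Gamma=(n-p)(\kappa-1)+D$. Then (S5) and (S7) read
$$U\ge(1+\alpha)\Gamma-C\epsilon n,\qquad0\le U'\le\Gamma+C\epsilon n.$$
Substitute these in (S4), and use the identity
$$\Gamma(\kappa^{-1}-1)+D\log\kappa=-(n-p-D)\frac{(\kappa-1)^2}\kappa-D(\kappa-1-\log\kappa).$$
Since $D\le n-p$, we obtain
$$\Phi'-\Phi\le-\alpha\Gamma-D(\kappa-1-\log\kappa)+C\epsilon n.$$
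If $\kappa\ge1-\eta/2$, then $\Gamma\ge\eta n/2$. Otherwise $\kappa-1-\log\kappa\ge\eta^2/8$, while $\Gamma\ge-C\epsilon n$. In both cases
$$\Phi'-\Phi\le-\min(\alpha\eta/2,\eta^3/8)\,n+C\epsilon n.$$
Taking $\sigma_*$ and $\ell$ large proves (b). ∎

*Proof of Theorem 1.* Start with Step 2 from any admissible $\lambda^{(0)}$. With probability at least $1-C(t+1)e^{-2\sqrt n}\ge1-te^{-\sqrt n}$, the conclusions of Lemmas S3 and S4 hold up to time $t$.

If $\sigma<\sigma_*$, Lemma S4(a) gives $\Phi'\le Cn$. Together with part (b), this yields
$$\Phi^{(j)}\le\max\{\Phi^{(0)}-cnj,\ Cn\}\qquad(j\le t).$$
Now $\Phi^{(0)}\le Cn\log(2+\sigma^{(0)})$, and $\Phi\ge2\eta n\log\sigma$ when $\sigma\ge1$. Therefore
$$\text{state }j\text{ is regular and }\sigma^{(j)}\le C\quad\text{whenever}\quad C\log(2+\sigma^{(0)})\le j\le t. \tag{S8}$$
The choice $\Lambda=I$ is admissible and gives $Q\le\|e\|^2\le Cn\omega^2$, so $\sigma^{(0)}\le C\omega$. Finally, $X(\beta-\beta_0)=v+\sigma g$ has norm at most $2R\sigma\sqrt n$ in a regular state. ∎

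## S4 Proof of Theorem 2

We use the coordinates $\theta=(\zeta,\tau)\in V\times(0,\infty)$, where
$$\zeta=X(\beta-\beta_0)/(\sigma\sqrt n),\qquad\tau=1/\sigma.$$
The vector $z=\tau e-\sqrt n\,\zeta$ is linear in $\theta$. With $\rho=-\log f$, the posterior density is proportional to $e^{-\mathcal U}$, where
$$\mathcal U(\theta)=\sum_i\rho(z_i)-(n-p+2a_\sigma-1)\log\tau+b_\sigma\tau^2.$$
For a sufficiently large constant $C_1$, let
$$\Omega=\{\theta:\|\zeta\|\le C_1,\ 1/C_1\le\tau\le C_1\}.$$
Under (B.2), we add the constraints $|z_i|\le T/2$, $i\in\mathcal K$, to this definition. In both cases $\Omega$ is convex.

We show in turn that the chain enters $\Omega$, that $\Pi$ is concentrated on $\Omega$, and that the chain restricted to $\Omega$ mixes rapidly.

**Lemma S5.** *Start from an admissible $\lambda^{(0)}$. Let $r\ge2$ and $t_1=\lceil C\log(nr)\rceil$. The probability that $\sigma^{(0)}\le r$ and $\theta^{(j)}\notin\Omega$ for some $j\in[t_1,t_1+n]$ is at most $C(n^{-1}+e^{-\sqrt n}\log r)$.*

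*Proof.* Under (B.1) this follows from (S8). Under (B.2) we must also show that
$$N_j=|\{i\in\mathcal K:|z_i^{(j)}|>T/2\}|$$
vanishes.

Consider an iteration that starts at a time $j$ covered by (S8). For $i\in\mathcal L$, both $|z_i|$ and $|e_i-v_i^*|$ are of order $|b_i|\ge n$, because $\xi$, $v$, $g$ and $v^*$ all have norm $O(\sqrt n)$. Hence
$$\sum_{\mathcal L}\lambda_i|e_i-v_i^*|\le C\sum_{\mathcal L}w_i/n\le C.$$
Except with probability $Cns^{3/4}\le n^{-3}$, every $i\in\mathcal K$ with $|z_i|\le T/2$ receives weight one, so that $|\mathcal W|\le N_j$.

Let $d=v'-v^*$. The normal equations for $v'$ and $v^*$ give
$$\alpha\|d\|^2\le\sum_i\lambda_id_i^2=\sum_{\mathcal W}(\lambda_i-1)r_i^*d_i+\sum_{\mathcal L}\lambda_i(e_i-v_i^*)d_i.$$
Thus $\|d\|^2\le C(1+N_j)\log n$.

On $\mathcal K$ we have $z_i'=(r_i^*-d_i)/\sigma'-g_i'$. Except with probability $n^{-3}$, $\max_i|g_i'|\le C\sqrt{\log n}$. Since $\ell\ge A\log n$, a large $A$ ensures that $|r_i^*|/\sigma'+|g_i'|\le T/4$ and that
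$$N_{j+1}\le C\|d\|^2/\ell\le(1+N_j)/3.$$
The integer $N_j$ therefore reaches zero within $2\log n$ iterations and stays there. The two additional events are needed in at most $2n$ iterations. ∎

**Lemma S6.** *For typical noise, $\Pi$ is proper and $\Pi(\Omega)\ge1-C/n$.*

*Proof.* We first show that, under the joint posterior of $(\lambda,\beta,\sigma)$,
$$E\big[s^{-|\mathcal W|}(1+\sigma)^{\eta n/8}\mid y\big]\le\ell^{Cn}. \tag{S9}$$
Write the left side as $Z_1/Z$, where $Z$ is the marginal likelihood. In this computation $v=X(\beta-\beta_0)$ is the variable of integration. Put
$$Z_0=\prod_{i:|b_i|>1}s\,h(b_i).$$

*The denominator.* We have $f(b_i+x)\ge ce^{-x^2}$ if $|b_i|\le1$. In general,
$$f(b_i+x)\ge cs\,h(b_i)h(x)\ge cs\,h(b_i)e^{-x^2}.$$
Restrict the integral to $1\le\sigma\le2$ and to the ball $\|v\|\le\sqrt p$, whose volume is at least one. This gives $Z\ge e^{-Cn}Z_0$.

*The numerator.* In $Z_1$, the density $f$ of each clean observation is replaced by a function bounded by $2(\phi+f_1)\le Ch$. We take the expectation of $Z_1$ over $\xi$, which convolves each factor with $\phi$.

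Let $\varsigma=\max(1,\sigma)$ and $h_\sigma(x)=h(x/\sigma)/\sigma$. We claim that $h_\sigma*\phi\le Ch_\varsigma$. For $\sigma\ge1$, this follows from $h((x+x')/\sigma)\le h(x/\sigma)/h(x')$. For $\sigma<1$, the convolution is bounded, and for $|x|\ge1$ it is at most $C\phi(x/2)+h_\sigma(x/2)\le Ch(x)$. The normal component becomes at most $\varsigma^{-1}\exp\{-x^2/(4\varsigma^2)\}$.

With $r_i=b_i-v_i$, the resulting factors $F_i$ therefore satisfy
$$F_i\le Ch_\varsigma(r_i)\le\frac C{\max(\varsigma,|r_i|)},\qquad F_i\le Cs\,h_\varsigma(r_i)\ \text{ if }i\in\mathcal L,\ |r_i|\ge\ell\varsigma. \tag{S10}$$

Fix $(v,\sigma)$ and put $K=\max(\varsigma,\|v\|/\sqrt n)$. Call $i$ *far* if $|b_i|\ge2\ell K$ and $|v_i|\le|b_i|/2$, and *near* otherwise. For a far index, (S10) and the properties of $h$ give
$$\frac{F_i}{s\,h(b_i)}\le\frac C{\varsigma\,h(2\varsigma)}\le CK^{\nu+\eta/8}. \tag{S11}$$

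Let $m_0$ be the number of far indices, and $m_1$ the number of near indices with $|b_i|>1$. At most $n/\ell^2$ indices have $|v_i|>\ell K$, so (A.2) gives
$$m_1\le n\ell^{-3}\{1+\log_2(2\ell K)\}+n\ell^{-2},\qquad\text{and hence}\quad s^{-m_1}\le e^nK^{o(n)}.$$
For a near index, $1/h(b_i)\le CK^{1+\nu+\eta/8}(\ell+|v_i|/K)^{2+\nu}$. By the inequality of arithmetic and geometric means,
$$\prod_{i\text{ near},\ |b_i|>1}\frac1{s\,h(b_i)}\le\ell^{Cn}K^{(1+\nu+\eta/8)m_1+o(n)}. \tag{S12}$$

Next we count the indices with $\max(\varsigma,|r_i|)<K/\ell$. They are all near, and if there are any, then $\|v\|=K\sqrt n$. Each belongs to one of three groups:

- $|v_i|<2K/\ell$, which holds for fewer than $p+\eta n/2$ indices by (A.3);
- $|v_i|>\ell K$, which holds for at most $n/\ell^2$ indices;
- $K/\ell<|b_i|<2\ell K$, which holds for $o(n)$ indices by (A.2).

Adding clean indices if necessary, we enclose them in a set $I$ of near indices with
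$$p+\eta n/2\le|I|\le p+\eta n/2+o(n).$$
The $n-m_0-|I|$ near indices outside $I$ have $F_i\le C\ell/K$.

By (A.3) and the Cauchy–Binet formula, $I$ contains a set $B$ of size $p$ with $(\det X_B)^2\ge\alpha^p2^{-n}$. We use $F_i\le Ch_\varsigma(r_i)$ on $B$ and $F_i\le C$ on $I\setminus B$.

Combine these bounds with (S11), (S12) and $1+\sigma\le2K$. Since $m_0+m_1\le m$, the total power of $K$ is at most
$$(1+\nu+\eta/8)m-n+|I|+\eta n/8+o(n)\le-\eta n/4+o(n)<0,$$
by (A.1). As $K\ge1$, we obtain
$$(1+\sigma)^{\eta n/8}\prod_iF_i\le\ell^{Cn}Z_0\sum_B\prod_{i\in B}h_\varsigma(b_i-v_i),$$
where the sum is over all $B$ of size $p$ that satisfy the determinant bound. Each product integrates over $v$ to $(\int h)^p/|\det X_B|\le C^n$. The prior of $\sigma$ is proper, so $E_\xi Z_1\le\ell^{Cn}Z_0$. By Markov's inequality, $Z\le Z_1<\infty$ and (S9) hold for typical noise.

*Stationarity.* By (S9), with posterior probability at least $1-2e^{-n}$, $\lambda$ is admissible and $\sigma\le e^\ell$. Start the chain from the joint posterior, under which $\theta^{(0)}$ given $\lambda^{(0)}$ follows Step 2. Apply Lemma S5 with $r=e^\ell$. Since $\theta^{(t_1)}\sim\Pi$, we get $\Pi(\Omega)\ge1-C/n$. ∎

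For a direction $\dot\theta=(\dot\zeta,\dot\tau)$ at $\theta\in\Omega$, put $a=\dot\tau/\tau$ and $d=\sqrt n(a\zeta-\dot\zeta)\in V$. Then
$$\dot z=az+d,\qquad cn\|\dot\theta\|^2\le na^2+\|d\|^2\le Cn\|\dot\theta\|^2. \tag{S13}$$
Differentiating the mixture gives
$$\rho'(z)=zE_z\lambda,\qquad\rho''(z)=E_z\lambda-z^2{\rm Var}_z\lambda.$$

**Lemma S7.** *On $\Omega$, $\nabla^2\mathcal U\succeq cnI$ and $\|\nabla\mathcal U\|\le Cn\ell$.*

*Proof.* Both $z\rho'(z)$ and $\rho'(z)^2$ are at most $E_zw\le C\ell$. With (S13), this gives the gradient bound.

The second derivative in the direction $\dot\theta$ is at least
$$\sum_i\rho''(z_i)(az_i+d_i)^2+(n-p-1)a^2.$$
Split the indices into
$$I_0=\{i:|z_i|\le T/2\},\qquad I_1=\{i:T/2<|z_i|<\ell\},\qquad I_2=\{i:|z_i|\ge\ell\}.$$
Since $\|z_{\mathcal K}\|^2\le Cn$ on $\Omega$, all but $o(n)$ clean indices lie in $I_0$.

On $I_0$, part 1 of Lemma S1 gives $\rho''\ge1/2$. Keep only the clean indices, and apply (A.3). For any $c_0\le1/2$, their contribution is at least
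$$c_0\|(az+d)_{I_0\cap\mathcal K}\|^2\ge c_0(\alpha\|d\|^2/2-Cna^2).$$
Choose $c_0$ so that $c_0C\le\eta/2$.

On $I_2$, part 4 gives $z^2\rho''(z)=E_zw-{\rm Var}_z\,w=-(1+\nu)+o(1)$. Since $|I_2|\le m+o(n)$, the contribution of $I_2$ is at least
$$-\{1+\nu+o(1)\}\sum_{I_2}(a+d_i/z_i)^2\ge-(1+\nu)ma^2-o(1)(na^2+\|d\|^2).$$

Under (B.2), $I_1$ is empty. Under (B.1), each $i\in I_1$ satisfies at least one of
$$T/4<\tau|b_i|<2\ell,\qquad\tau|\xi_i|>T/8,\qquad\sqrt n|\zeta_i|>T/8.$$
The first holds for at most $Cn\ell^{-3}\log\ell$ indices by (A.2), and the second for at most $Cn\ell^{-4}$ indices by Lemma S2. If the third holds for $j$ indices, then (2) gives $j\ell\le C\{p+j\log(en/j)\}$. Since $p\le n\ell^{-3}$, this forces $j<n\ell^{-3}$. Hence $|I_1|\le Cn\ell^{-3}\log\ell$.

Part 2 of Lemma S1 gives $\rho''\ge-C\ell$ and $z^2\rho''\ge-C\ell^2$. Using (2) once more, the contribution of $I_1$ is at least
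$$-C\ell^2|I_1|a^2-C\ell\|d_{I_1}\|^2\ge-o(1)(na^2+\|d\|^2).$$

By (A.1), the total is at least $c(na^2+\|d\|^2)$. Now apply (S13). ∎

Let $\Pi_\Omega$ be $\Pi$ conditioned on $\Omega$. For a probability density $\psi$, write ${\rm Ent}(\psi)=\int\psi\log\psi$, the integral being taken against its reference measure.

We use the following form of the Bakry–Émery theorem (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). If a probability measure on a convex body has density proportional to $e^{-\mathcal U}$ with $\nabla^2\mathcal U\succeq kI$, then ${\rm Ent}(\psi)\le(2k)^{-1}\int\|\nabla\psi\|^2/\psi$ for every smooth positive density $\psi$. By Lemma S7,
$${\rm Ent}(\psi)\le\frac Cn\int\frac{\|\nabla\psi\|^2}\psi\,d\Pi_\Omega. \tag{S14}$$

The *restricted chain* uses Step 1 unchanged and conditions Step 2 on $\theta\in\Omega$. It is the two-block Gibbs sampler for $\Pi_\Omega(d\theta)\,p(d\lambda\mid\theta)$.

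**Lemma S8.** *Let $C_2$ be a constant, and let $\psi$ be a density with respect to $\Pi_\Omega$ such that $1/n\le\psi\le e^{C_2n\ell}$. The density $\psi'$ after one iteration of the restricted chain obeys the same bounds, and*
$${\rm Ent}(\psi')\le(1-c\ell^{-3})\,{\rm Ent}(\psi).$$

*Proof.* We have $\psi'=E[\tilde\psi\mid\theta]$ with $\tilde\psi=E[\psi\mid\lambda]$. The bounds are preserved, and ${\rm Ent}(\tilde\psi)\le{\rm Ent}(\psi)$.

Let $\mu_\theta$ be the distribution of $\lambda$ with density $\tilde\psi/\psi'(\theta)$ with respect to $p(\cdot\mid\theta)$. Let $k(\theta)$ be its Kullback–Leibler divergence from $p(\cdot\mid\theta)$. Then $k(\theta)\le Cn\ell$, and
$$\int\psi'k\,d\Pi_\Omega={\rm Ent}(\tilde\psi)-{\rm Ent}(\psi').$$

The derivative of $\psi'$ in a unit direction is $\psi'E_{\mu_\theta}Y$, where $Y$ is the score of $p(\lambda\mid\theta)$. By (S13),
$$Y=-a\sum_i(w_i-Ew_i)-\sum_id_i(\lambda_iz_i-E\lambda_iz_i),\qquad|a|\le C,\quad\|d\|^2\le Cn.$$
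By part 2 of Lemma S1, $w_i$ has sub-exponential norm at most $C\ell$. Since $(\lambda_iz_i)^2\le w_i$, the variable $\lambda_iz_i$ has sub-Gaussian norm at most $C\sqrt\ell$. Independence across $i$ gives
$$\log E[e^{xY}\mid\theta]\le Cn\ell^2x^2\qquad(|x|\le c/\ell).$$
The variational formula for relative entropy now yields
$$|E_{\mu_\theta}Y|\le k/x+Cn\ell^2x\qquad(0<x\le c/\ell).$$
For $k>0$, take $x$ to be a small constant multiple of $\sqrt{k/(n\ell^3)}$, which is allowed because $k\le Cn\ell$. For $k=0$, let $x\to0$. In both cases $\|\nabla\psi'\|^2/\psi'\le Cn\ell^3\psi'k$. By (S14),
$${\rm Ent}(\psi')\le C\ell^3\{{\rm Ent}(\psi)-{\rm Ent}(\psi')\},$$
which is the claim. ∎

*Proof of Theorem 2.* We first bound the density produced by Step 2, for any $\lambda$. The variable $\tau^2$ is gamma with shape $O(n)$, so $\log\tau$ has density at most $C\sqrt n$. Given $\tau$, the vector $\zeta$ is normal with precision at most $nI$. The density of $\theta$ on $\Omega$ is thus at most $C\sqrt n\,n^{p/2}$.

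On the other hand, $\Omega$ has volume at most $C(C/p)^{p/2}$. By Lemma S7, $\mathcal U$ varies by at most $Cn\ell$ on $\Omega$. Since $(n/p)^{p/2}\le e^n$, the restriction of any $P_t$ to $\Omega$ has density at most $e^{Cn\ell}$ with respect to $\Pi_\Omega$.

Apply Lemma S5 with $r=C\omega$. The chain lies in $\Omega$ throughout $[t_1,t_1+n]$ except with probability
$$\epsilon_0=C(n^{-1}+e^{-\sqrt n}\log\omega).$$
We may assume $\epsilon_0\le1/2$, since otherwise the theorem is trivial.

Start the restricted chain from $P_{t_1}$ conditioned on $\Omega$, whose density $\psi_0$ is at most $2e^{Cn\ell}$. It can be coupled to agree with the original chain until the latter leaves $\Omega$. Replacing $\psi_0$ by $(1-1/n)\psi_0+1/n$ changes all later distributions by at most $1/n$ in total variation.

The initial entropy is at most $Cn\ell$. By Lemma S8, it falls below $n^{-2}$ after $t_2=\lceil C\ell^3\log n\rceil\le n$ iterations. Pinsker's inequality and Lemma S6 give
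$$\|P_{t_1+t_2}-\Pi\|_{\rm TV}\le\epsilon_0+C/n.$$
The total variation distance to an invariant distribution does not increase with time, so the bound holds for all $t\ge t_1+t_2$. ∎

## S5 Proofs of the corollaries

*Proof of Corollary 1.* Under $\Pi^*$ we have $X(\beta-\beta_0)=v^*+\sigma g$, where $g$ is centered normal with covariance at most $I/\alpha$, and
$$\sigma^2=(\|r^*\|^2+2b_\sigma)/\chi^2_{n-m-p+2a_\sigma}.$$
Here $cn\le\|r^*\|^2\le2n$, $\|v^*\|\le C\sqrt n$, and $z_{\mathcal K}=r^*/\sigma-g_{\mathcal K}$. Hence $\Pi^*(\Omega)\ge1-C/n$ when $C_1$ and $A$ are large.

Up to an additive constant,
$$\log\frac{d\Pi}{d\Pi^*}=\sum_{\mathcal K}\{z_i^2/2-\rho(z_i)\}+\sum_{\mathcal L}\{\log\tau-\rho(z_i)\}.$$
Its derivative in a unit direction is
$$\sum_{\mathcal K}z_i(1-E_{z_i}\lambda)\dot z_i+a\sum_{\mathcal L}(1-E_{z_i}w)-\sum_{\mathcal L}\frac{d_i}{z_i}E_{z_i}w.$$
On $\Omega$, the first sum is $O(ns^{3/4})=O(1)$. For $i\in\mathcal L$ we have $|z_i|\ge c|b_i|\ge cn$, so the third sum is $O(1)$. By part 4 of Lemma S1 with $\nu=0$, the second is $O(\Delta)$, where $\Delta=\sum_{\mathcal L}1/\log|b_i|$.

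Apply (S14) to the density of $\Pi^*$ conditioned on $\Omega$. Its entropy is at most $C(1+\Delta)^2/n$. Pinsker's inequality and Lemma S6 give
$$\|\Pi-\Pi^*\|_{\rm TV}\le C(1+\Delta)/\sqrt n, \tag{S15}$$
and Theorem 2 completes the proof. ∎

*Proof of Corollary 2.* For $u<1$, the $N(0,u)$ density is at most $u^{-1/2}\phi$. In the model without the indicator, the conditional probability of $u_i<1$ is therefore at most $Cs$, whatever $z_i$ is.

Conditioning on the event that all $u_i\ge1$ turns Step 1 and the joint posterior of that model into those of (1). The two posteriors thus differ by at most $Cns$ in total variation. The two chains can be coupled for $t$ iterations except with probability $Cnst$. Use this at $t=t_1+t_2$, then apply monotonicity in $t$ and (S15). ∎

## S6 Proof of Theorem 3

Let $b_*=\min_{\mathcal L}|b_i|$. The hypotheses imply $m\ge cn$. By Lemma S3, every iteration preserves regularity w.h.p. We distinguish two cases for the current state.

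Suppose that $\sigma<b_*/\ell^2$. We claim that $\sigma'>\sigma$ w.h.p. The set $F$ in Lemma S4 has $m-o(n)$ elements. The derivation of (S6) used only regularity, Lemma S1 and the bound $\|\bar v'\|\le C\sqrt n$, and the last of these holds if $\sigma'\le\sigma$. In that event,
$$(n-p)(\sigma'/\sigma)^2\ge(1+\nu)m-o(n)\ge n-p+\eta n-o(n),$$
which is a contradiction.

Suppose instead that $\sigma\ge b_*/\ell^2$. We claim that $\sigma'\ge b_*/\ell^4$ w.h.p. All but $o(n)$ outliers satisfy $|z_i|\le|b_i|/\sigma+3\ell$. By parts 5 and 6 of Lemma S1, at least $m/3$ outliers then have
$$\lambda_ib_i^2\ge c\min(\sigma^2,b_*^2/\ell^2)\ge c\,b_*^2/\ell^4.$$
If $\sigma'<b_*/\ell^4$, regularity gives
$$\|\xi-v'\|\le C\sigma'\sqrt n\le C\sqrt n\,b_*/\ell^4.$$
Hence $|e_i-v_i'|\ge|b_i|/2$ for all but $o(n)$ outliers. It follows that $Q'\ge cnb_*^2/\ell^4$, and so $\sigma'\ge cb_*/\ell^2$. For large $\ell$ this is again a contradiction.

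The second argument also applies to the initial weights $\lambda_i=1$, and gives $\sigma^{(0)}\ge b_*/\ell^4$. Induction and a union bound over the $t$ iterations complete the proof. ∎

## References

Agrawal, S., Grazzi, S. and Roberts, G. O. (2026). On micromodes in Bayesian posterior distributions and their implications for MCMC. arXiv:2602.06931.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. *Advances in Neural Information Processing Systems*, **28**.

Bhatia, K., Ma, Y.-A., Dragan, A. D., Bartlett, P. L. and Jordan, M. I. (2019). Bayesian robustness: A nonasymptotic viewpoint. arXiv:1907.11826.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, **10**, 1028–1052.

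Box, G. E. P. and Tiao, G. C. (1968). A Bayesian approach to some outlier problems. *Biometrika*, **55**, 119–129.

Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C. S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, **63**, 1–38.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, **39**, 1–38.

Desgagné, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Annals of Statistics*, **43**, 1568–1595.

Fickus, M. and Mixon, D. G. (2012). Numerically erasure-robust frames. *Linear Algebra and its Applications*, **437**, 1394–1407.

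Fletcher, A. K., Rangan, S. and Goyal, V. K. (2012). Ranked sparse signal support detection. *IEEE Transactions on Signal Processing*, **60**, 5919–5931.

Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.

Gagnon, P., Desgagné, A. and Bédard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Analysis*, **15**, 389–414.

Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. *Statistics and Probability Letters*, **193**.

Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **45**, 302–351.

Hamura, Y. (2024). A short note on the efficiency of Markov chains for Bayesian linear regression models with heavy-tailed errors. arXiv:2410.17070.

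Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. *Computational Statistics and Data Analysis*, **173**, 107517. Section numbers refer to arXiv:2005.02800.

Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: Contamination models revisited. arXiv:2303.00281.

He, X., Simpson, D. G. and Wang, G. (2000). Breakdown points of $t$-type regression estimators. *Biometrika*, **87**, 675–687.

Hobert, J. P., Jung, Y. J., Khare, K. and Qin, Q. (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. *Scandinavian Journal of Statistics*, **45**, 513–533.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory*, **60**, 919–942.

Justel, A. and Peña, D. (1996). Gibbs sampling will fail in outlier problems with strong masking. *Journal of Computational and Graphical Statistics*, **5**, 176–189.

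O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. *Journal of the Royal Statistical Society, Series B*, **41**, 358–367.

Roy, V. and Hobert, J. P. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. *Journal of Multivariate Analysis*, **101**, 1190–1202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. (2018). Random matrices and erasure robust frames. *Journal of Fourier Analysis and Applications*, **24**, 1–16.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, **44**, 2497–2532.
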